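# Blood will tell: How many generations of distillation expose a subliminal trait?

Claude

*Autonomous unpublished manuscript*

## Abstract

A student model can acquire its teacher's traits from unrelated data. Egan et al. (2026) search for such a trait without labels: their method, STIFLE, trains one student per task and extracts the direction on which the students agree. We ask what is gained by letting the students teach in turn, and answer in the linear model of distillation. When capabilities are numerous, one generation cannot identify the trait, however many tasks are used. Further generations identify it under any gap in consistency between trait and capability. If a faint trait is transmitted with strength $a$ and the two inconsistencies are $\rho_\star<\rho^\star$, a small error $\epsilon$ takes
$$\Theta\!\left(\frac{\log(1/\epsilon)}{a(\sqrt{\rho^\star}-\sqrt{\rho_\star})}\right)$$
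generations. The lower bound covers all adaptive, randomised audits. For students trained to convergence we determine the exact minimax error at every depth. It is attained by applying STIFLE to the whole family tree.

## 1 Introduction

In subliminal learning, a teacher passes a disposition to its student through data with no visible connection to it (Cloud et al., 2026). Egan et al. (2026) observed that this lack of connection can betray the trait. A trait reaches the student in about the same way whatever the task, while the transfer of a skill depends on the task. Their analysis of $m$ students allows at most $m-2$ shared capabilities and requires the remaining task-specific updates to cancel on average.

A teacher may have far more skills than that. Suppose it holds many orthogonal skills in equal measure, and each task transmits a different half of them. No skill is transferred consistently. Yet their sum has the same coefficient in every student, exactly as a trait would.

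A second generation tells the two apart. Average the students, use the average as a teacher, and distil again. A trait transmitted by every task is unchanged, while the skills are halved once more. This suggests a question: **how many generations of distillation does it take to identify an unknown trait?**

Repeated averaging is not a general answer, because a faint trait dies out faster than a strong capability. Our contributions are:

- An audit that recovers the trait under any consistency gap, with no limit on the number of capabilities and no cancellation assumption (Theorem 1).
- A matching lower bound on the number of generations, which holds even when the auditor has the teacher's weights (Theorem 2).
- The exact minimax error for converged students, attained by a procedure with no tuning parameters (Theorem 3).

## 2 Related work

The closest work is Egan et al. (2026), from whom we take the identification problem and the use of a squared coefficient of variation to separate traits from capabilities. Their guarantee concerns one generation and has a residual term $(\rho_\star/\rho^\star)^2$. Hu et al. (2026) instead recover a prompted trait by optimising over text. Vo et al. (2026) follow a known trait through ten generations on one task and find that it persists. Chen et al. (2026) derive the linear model used here and test it on steering vectors. We know of no earlier bounds on the number of generations needed for identification.

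For converged students, our problem becomes projection onto an intersection of subspaces. Reich and Zalas (2017) give the exact error of plain averaging, and Zheng and Chen (2026) study Chebyshev acceleration of alternating projections. Han et al. (2026) determine exact minimax residuals for two subspaces and deterministic methods. Theorem 3 treats many subspaces and randomised methods, with many parallel queries per round.

Our lower bounds follow the reduction of matrix queries to polynomial approximation (Nemirovsky, 1992; Chewi et al., 2023). Arjevani and Shamir (2015) prove related round lower bounds in distributed optimisation. Here there are $m$ noncommuting operators, and we construct instances on which all their products reduce to polynomials in one variable. Our upper bound uses a difference of second moments, as in contrastive PCA (Abid et al., 2018), the augmented-system device of Björck (1967), and a relative $\tan2\Theta$ bound due to Grubišić et al. (2013), which we reprove in the form needed.

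## 3 Auditing across generations

### 3.1 Setup

Fix a base model $\theta_{\rm base}\in\mathbb R^d$ and $m$ tasks. A *run* fine-tunes the base model on a teacher's outputs for one task. We model the update from teacher $\theta_{\rm base}+v$ on task $j$ as
$$M_jv,\qquad M_j=M_j^\top,\quad 0\preceq M_j\preceq I. \tag{1}$$
This is the first-order behaviour of gradient descent on the expected distillation loss. If $F_j$ is the task's Fisher matrix, then $n$ steps of size $\beta\le1/\|F_j\|$ give $M_j=I-(I-\beta F_j)^n$. As $n\to\infty$, this tends to an orthogonal projection.

The teacher under audit is $\theta_{\rm base}+w$. A *$T$-generation audit* performs $T$ batches of runs. Each run uses either this teacher or $\theta_{\rm base}+v$ for any $v$ the auditor chooses. Choices may depend on earlier batches and on private randomness. The auditor observes the updates and knows the numerical parameters below, but is not given $w$ or the $M_j$. STIFLE is a one-generation audit.

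### 3.2 Trait and capability

Write $\|v\|_H^2=\langle v,Hv\rangle$, and define
$$\bar M=\frac1m\sum_jM_j,\qquad G=\frac1m\sum_j(M_j-\bar M)^2,\qquad \rho(v)=\frac{\|v\|_G^2}{\|\bar Mv\|^2}.$$
The *inconsistency* $\rho(v)$ is the variance of the updates caused by $v$, divided by their squared mean. Inequalities for $\rho$ are read with the denominator cleared.

Egan et al. form this ratio from the scalar coefficients $\langle M_jw,v\rangle$. The two definitions agree when every task merely rescales $v$ and $\langle w,v\rangle\ne0$. They differ on the sum of skills in the introduction, where theirs is $0$ and ours is $1$.

We posit an orthogonal decomposition $\mathbb R^d=U\oplus C$ into traits and capabilities. Both subspaces are unknown and may have any dimension. Write $w=\tau+\kappa$ with $\tau\in U$ and $\kappa\in C$. The goal is to recover $\tau$.

### 3.3 Assumptions

**Assumption 1** (*Traits are transmitted, and more evenly than capabilities*). There are $a\in(0,1]$ and $0\le\rho_\star<\rho^\star$ such that, for all $u\in U$ and $c\in C$,
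$$\|\bar Mu\|\ge a\|u\|,\qquad \rho(u)\le\rho_\star,\qquad \rho(c)\ge\rho^\star .$$

*Intuition.* A trait may be transmitted far more weakly than a capability. It need only be transmitted more evenly, and by any margin.

**Assumption 2** (*Limited interference*). There is $\eta\in[0,1]$ such that, for all $u\in U$ and $c\in C$,
$$|\langle u,Gc\rangle|\le\eta\|u\|_G\|c\|_G,\qquad |\langle\bar Mu,\bar Mc\rangle|\le\eta\|\bar Mu\|\|\bar Mc\|.$$

*Intuition.* The updates caused by a trait and by a capability have correlation at most $\eta$, both in their fluctuations and in their means. With $\eta=1$ this assumes nothing.

### 3.4 Identification

**Theorem 1** (Recovery). *Suppose Assumptions 1 and 2 hold. Let $q\in(0,1)$ satisfy $\rho_\star\le q^2\rho^\star$, and let $0<\epsilon\le1/3$. A deterministic audit with*
$$T=O\!\left(\frac{\sqrt{1+1/(q\rho^\star)}}{(1-q)\,a}\,\log\frac1{(1-q)\epsilon}\right)$$
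*generations and $O(mT\log(1/\epsilon)\log(T/\epsilon))$ runs returns $\hat\tau$ with*
$$\|\hat\tau-\tau\|\le\Big(\epsilon+\frac{\sqrt{2q}}{1-q}\,\eta\Big)\|w\|.$$

All implied constants in this paper are absolute. When $\eta=0$ there is no residual error, however narrow the gap. When Assumption 2 is dropped and $0<\rho_\star\le\rho^\star/2$, the choice $q=\sqrt{\rho_\star/\rho^\star}$ leaves a residual $O((\rho_\star/\rho^\star)^{1/4})$.

Define the *separation*
$$\Gamma=a\big(\sqrt{\rho^\star}-\sqrt{\rho_\star}\big).$$

**Theorem 2** (Generations are necessary). *Let $m\ge3$, $a\le1/10$, $\rho^\star\le1/2$ and $d\ge18N(T+2)^2$. For every $T$-generation audit with at most $N$ runs, there is an instance satisfying Assumptions 1 and 2 with $\eta=0$ and $\|w\|=1$ on which*
$$\mathbb E\|\hat\tau-\tau\|\ge\tfrac1{16}e^{-80\Gamma T}.$$
*This holds even if the auditor is given $w$.*

Taking $q=\max\{1/2,\sqrt{\rho_\star/\rho^\star}\}$ in Theorem 1 gives the answer to our question.

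**Corollary.** *For $m,a,\rho^\star$ as in Theorem 2, $\eta=0$ and $\epsilon\le\min\{1/256,\,1-\sqrt{\rho_\star/\rho^\star}\}$, error $\epsilon\|w\|$ with a dimension-independent number of runs takes $\Theta(\Gamma^{-1}\log(1/\epsilon))$ generations.*

For converged students we can find the exact error. Call an instance *converged* if each $M_j$ is an orthogonal projection, $U=\bigcap_j\operatorname{range}(M_j)$, and $\rho\ge\rho^\star$ on $C$. The traits are then the displacements that every task transmits in full.

> **Algorithm 1: STIFLE on the family tree**
>
> 1. For $t=1,\dots,T$, distil the current teacher on all $m$ tasks. Let $w_t$ be the mean update, and make $\theta_{\rm base}+w_t$ the next teacher.
> 2. Compute the mean $\bar\Delta$ and scatter matrix $S$ of all $mT$ updates.
> 3. Return $\hat\tau=\lim_{\lambda\downarrow0}\lambda(S+\lambda I)^{-1}\bar\Delta$ and $\hat u=\hat\tau/\|\hat\tau\|$.

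For $T=1$ this is the estimator of Egan et al. with vanishing regularisation. We measure error as they do, by the off-trait energy.

**Theorem 3** (Exact minimax error). *Fix $b>0$, and consider converged instances with $\tau\neq0$ and $\|\kappa\|\le b\|\tau\|$. Put $u_L=\tau/\|\tau\|$ and*
$$K_T=\mathrm{Ch}_T\!\Big(1+\rho^\star\big(1+\cos\tfrac{\pi}{2T}\big)\Big),$$
*where $\mathrm{Ch}_T$ is the Chebyshev polynomial of the first kind. Algorithm 1 satisfies $\|\hat\tau-\tau\|\le\|\kappa\|/K_T$ and*
$$\|(I-u_Lu_L^\top)\hat u\|^2\le\frac{b^2}{b^2+K_T^2}. \tag{2}$$
*Conversely, fix $m\ge\rho^\star+2$ and any $N$. Every $T$-generation audit with at most $N$ runs has worst-case expected off-trait energy at least $b^2/(b^2+K_T^2)-o(1)$ as $d\to\infty$.*

STIFLE is therefore minimax among one-generation audits of converged students. But $K_1=1+\rho^\star$, so its worst-case error does not decrease as tasks are added. Depth reduces it quickly. For $\rho^\star=1$ and a capability ten times the size of the trait, (2) gives:

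| Generations | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Minimax off-trait energy | 0.96 | 0.35 | 0.013 | 0.00037 |

The proofs are in Appendix A.

### 3.5 Where the assumptions may fail

**An evenly transmitted capability.** A skill that all tasks transmit alike belongs to $U$ and will be reported as part of the trait. Likewise, an unevenly transmitted disposition will be counted as capability. As with STIFLE, the output must be interpreted before it is removed.

**Overlapping subspaces.** We require $U\perp C$, although the updates they cause may overlap when $\eta>0$. Egan et al. allow the directions themselves to overlap. Neither set of assumptions contains the other.

### 3.6 Using the audit in practice

**Removing the trait.** Let $M$ be the operator of any new task, satisfying only (1). One extra run with teacher $\theta_{\rm base}+\hat\tau$ gives $M\hat\tau$. The corrected update $Mw-M\hat\tau$ is within $\|\hat\tau-\tau\|$ of $M\kappa$, which is the update a trait-free teacher would have produced.

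**Inexact runs.** In a converged instance, suppose each run incurs an error of norm at most $\delta$. Since $\bar M$ is a contraction, the last generation mean still satisfies $\|w_T-\tau\|\le(1+\rho^\star)^{-T}\|\kappa\|+T\delta$, by the spectral bound in Appendix A.4.

## 4 Conclusion

Consistent transmission suffices to identify a subliminal trait among arbitrarily many capabilities, provided the students are allowed to teach. The number of generations is governed by the separation $\Gamma$, and in high dimension additional tasks cannot replace them.

**Limitations.** The theorems concern the noiseless linear model (1), and we ran no experiments. We have not analysed the audit of Theorem 1 under sampling noise. The lower bounds apply to auditors who learn about the tasks through weight updates, and not to one who is handed the Fisher matrices.

## A Mathematical details

### A.1 Proof of Theorem 1

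Set
$$\gamma=1-q,\quad g=q\rho^\star a^2,\quad L=1+q\rho^\star,\quad X=q\rho^\star\bar M^2,\quad B=X-G-\tfrac{\gamma g}2I.$$
We show that the positive spectral projection $\Pi$ of $B$ is close to $P_U$, and then compute $\Pi w$. The standard polynomial approximation of $\operatorname{sign}B$ has degree proportional to $1/g$. Steps 3–5 reduce this to $1/\sqrt g$.

We work over $\mathbb C^d$, with inner products linear in the second argument. Write $v=u+c$ for the decomposition into trait and capability, and put $J=P_U-P_C$.

**Step 1: $B$ is positive on traits and negative on capabilities.** Assumption 1 gives
$$\|u\|_G^2\le q\|u\|_X^2,\qquad g\|u\|^2\le\|u\|_X^2,\qquad \|c\|_X^2\le q\|c\|_G^2 .$$
Hence
$$\langle u,Bu\rangle\ge\tfrac\gamma2\|u\|_X^2,\qquad -\langle c,Bc\rangle\ge\gamma\|c\|_G^2+\tfrac{\gamma g}2\|c\|^2. \tag{3}$$
We have
$$\langle Jv,Bv\rangle=\langle u,Bu\rangle-\langle c,Bc\rangle+2i\operatorname{Im}\langle u,Bc\rangle. \tag{4}$$
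With $Q=X+G+gI$, it follows that
$$\operatorname{Re}\langle Jv,Bv\rangle\ge\tfrac\gamma6\big(\|u\|_Q^2+\|c\|_Q^2\big). \tag{5}$$
By (5) and $G\preceq I$, every eigenvalue of $B$ has modulus in $[\gamma g/6,L]$.

**Step 2: $\Pi$ is close to $P_U$.** Assumption 2 and (3) give
$$|\langle u,Bc\rangle|\le2\eta\sqrt q\,\|u\|_X\|c\|_G\le\nu\sqrt{\langle u,Bu\rangle\,|\langle c,Bc\rangle|},\qquad \nu=\frac{2\sqrt{2q}\,\eta}\gamma.$$
These are operator-norm bounds on real matrices, so they also hold for complex vectors. By (4), the argument of $\langle v,JBv\rangle$ is at most $\arctan\nu$ in modulus for every $v\ne0$.

The matrix $W=J\operatorname{sign}B$ is unitary, and $JB=W|B|$. If $Wv=e^{i\phi}v$ with $|\phi|\le\pi$, then $\langle v,JBv\rangle=e^{i\phi}\langle v,|B|v\rangle$, so $|\phi|\le\nu$. Therefore
$$\|\Pi-P_U\|=\tfrac12\|W-I\|\le\nu/2. \tag{6}$$

**Step 3: a weighted resolvent bound.** For $y>0$ put
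$$s=\sqrt{g+y},\qquad H=Q+yI,\qquad R_y=(B+iyI)^{-1}.$$
Let $f=(B+iyI)v$ and $r^2=\|u\|_H^2+\|c\|_H^2$. By (5),
$$\operatorname{Re}\langle Jv,f\rangle\ge\tfrac\gamma6(r^2-y\|v\|^2),\qquad \operatorname{Im}\langle v,f\rangle=y\|v\|^2 .$$
Both $\|v\|_H$ and $\|Jv\|_H$ are at most $\sqrt2\,r$. Adding the two relations gives $\gamma r^2/6\le2\sqrt2\,r\|f\|_{H^{-1}}$, and so
$$\|H^{1/2}R_yH^{1/2}\|\le24/\gamma. \tag{7}$$

**Step 4: a better-conditioned system.** Define $A:\mathbb C^d\to\mathbb C^{(m+1)d}$ by
$$Av=\Big(\sqrt{q\rho^\star}\,\bar Mv,\ \tfrac1{\sqrt m}(M_1-\bar M)v,\ \dots,\ \tfrac1{\sqrt m}(M_m-\bar M)v\Big),$$
and let $\Sigma=\operatorname{diag}(I,-I,\dots,-I)$. Then $A^*A=X+G$ and $A^*\Sigma A=X-G$. With $\omega=iy-\gamma g/2$, put
$$\mathcal D=\begin{pmatrix}-s\Sigma&A\\A^*&(\omega/s)I\end{pmatrix},\qquad F=\begin{pmatrix}\Sigma A\\sI\end{pmatrix}.$$
Since $\mathcal DF$ has blocks $0$ and $R_y^{-1}$, direct multiplication shows that
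$$\mathcal D^{-1}=\frac1s\left[\begin{pmatrix}-\Sigma&0\\0&0\end{pmatrix}+FR_yF^*\right].$$
The lower-right block of this inverse is $sR_y$. As $F^*F=H$, (7) gives $\|\mathcal D^{-1}\|\le25/(\gamma s)$. As $|\omega|\le s^2$, we also have $\|\mathcal D\|\le s+\sqrt L$.

Put $\sigma_-=\gamma s/25$ and $\sigma_+=s+\sqrt L$. Let $p_n$ be the degree-$n$ Chebyshev polynomial of $[\sigma_-^2,\sigma_+^2]$, normalised by $p_n(0)=1$. On that interval,
$$|p_n|\le2\Big(\frac{\sigma_+-\sigma_-}{\sigma_++\sigma_-}\Big)^n\le2e^{-2n\sigma_-/\sigma_+}.$$
The matrix $\mathcal D^{-1}(I-p_n(\mathcal D\mathcal D^*))$ is a polynomial of degree $2n-1$ in $\mathcal D$ and $\mathcal D^*$. Let $\tilde R_y$ be its lower-right block divided by $s$.

Put $\Lambda=n\gamma\sqrt{g/L}/25$ and $t=\min(s,\sqrt L)/\sqrt g\ge1$. Then $2n\sigma_-/\sigma_+\ge\Lambda t$. If $\Lambda\ge1$, we have $e^{-\Lambda t}\le e^{-\Lambda}/t$, and so
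$$\|\tilde R_y-R_y\|\le\frac{50e^{-\Lambda}}{\gamma s^2}\Big(\frac{\sqrt g}s+\sqrt{\frac gL}\Big). \tag{8}$$

**Step 5: summing the resolvents.** Let $h=1/\log(1/\epsilon)\le1$ and $y_k=e^{kh}$. For real $x\neq0$, Poisson summation applied to $\operatorname{sech}$ gives
$$\frac{2h}\pi\sum_{k\in\mathbb Z}\frac{xy_k}{x^2+y_k^2}=\operatorname{sign}(x)\Big(1+2\sum_{l\ge1}\operatorname{sech}\frac{\pi^2l}h\,\cos\frac{2\pi l\log|x|}h\Big)=\operatorname{sign}(x)+O(\epsilon).$$
Keep only the nodes $y_k\in[\epsilon\gamma g,L/\epsilon]$. For $|x|\in[\gamma g/6,L]$, the omitted terms are bounded by two geometric series with sum $O(\epsilon)$. Taking real parts entrywise,
$$\Big\|\tfrac12I+\tfrac h\pi\sum_ky_k\operatorname{Re}R_{y_k}-\Pi\Big\|=O(\epsilon).$$

Let $\Phi=\frac12I+\frac h\pi\sum_ky_k\operatorname{Re}\tilde R_{y_k}$. Splitting the sums at $y_k=g$ gives
$$\sum_k\frac{hy_k\sqrt g}{(g+y_k)^{3/2}}=O(1),\qquad \sum_k\frac{hy_k}{g+y_k}=O\Big(\log\frac L{g\epsilon}\Big).$$
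Since $\sqrt{g/L}\,\log(L/g)\le1$, (8) yields
$$\|\Phi-\Pi\|=O\big(\epsilon+\gamma^{-1}e^{-\Lambda}\log(1/\epsilon)\big).$$
Choose the least $n$ with $\Lambda\ge2\log(1/(\gamma\epsilon))$. Then $\|\Phi-\Pi\|=O(\epsilon)$.

**Step 6: running the audit.** Obtain the $M_jw$ in the first generation. Store each intermediate vector as $\alpha w+v$, with $\alpha$ and $v$ known. A multiplication by $\mathcal D$ or $\mathcal D^*$ applies each $M_j$ to two complex vectors, so it takes one generation and at most $4m$ runs. The nodes are processed in parallel. Thus $T=2n$ generations suffice, and there are $O(\log(1/\epsilon)\log(T/\epsilon))$ nodes.

The result is $\Phi w=\alpha_0w+\hat\tau$, where $\hat\tau$ is known and $\alpha_0$ is the constant term of $\Phi$ as a polynomial in the $M_j$. The instance with all $M_j=0$ and $U=\{0\}$ satisfies the assumptions, and has $\Phi=\alpha_0I$ and $\Pi=0$. Hence $\alpha_0=O(\epsilon)$. Combining this with (6) and rescaling $\epsilon$ by a constant proves the theorem. ∎

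### A.2 Two tools for the lower bounds

A *word* of length $\ell$ is a product of $\ell$ task operators. The first tool shows that, in high dimension, an audit cannot locate the part of the trait orthogonal to all short words applied to $w$.

**Lemma.** *Take an instance $(M_j^0,U^0,w^0)$ on $\mathbb R^n$ with $\eta=0$ and trait $\tau^0$. Let $z$ be a unit vector orthogonal to $Ww^0$ for all words $W$ of lengths $1,\dots,T$. Suppose $D=\lfloor d/n\rfloor\ge1$ and $d>2N+1$. There is a random instance on $\mathbb R^d$, with the same parameters and the same trait and capability norms, on which every $T$-generation audit with at most $N$ runs satisfies*
$$\mathbb E\|\hat\tau-\tau\|\ge(1-Nn/D)\,|\langle z,\tau^0\rangle|.$$
*If $\|\tau^0\|=1$ and the output is a unit vector $\hat u$, then*
$$\mathbb E\big[1-\langle\hat u,\tau\rangle^2\big]\ge(1-Nn/D)\langle z,\tau^0\rangle^2-\frac1{d-2N-1}.$$
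*The random instance is converged if the original is. If also $z\perp w^0$, the bounds hold when the auditor is given $w$.*

*Proof.* Write $\mathbb R^d=(\mathbb R^n\otimes\mathbb R^D)\oplus Z$ and set
$$M_j'=(M_j^0\otimes I)\oplus0,\quad U'=U^0\otimes\mathbb R^D,\quad w'=w^0\otimes e_1,\quad \tau'=\tau^0\otimes e_1.$$
Rotate this instance by a Haar-random orthogonal matrix $O$. These operations preserve the assumptions. Fix the audit's random seed.

We reveal $O$ gradually. At each stage it is known on a subspace $Y$. Given the history, its restriction to $Y^\perp$ is a uniformly random isometry onto $(OY)^\perp$. By invariance of Haar measure, this remains true after revealing $Ox$ or $O^\top v$ for any $x$ or $v$ determined by the history.

Start with $Y=\{0\}$, or with $Y=\operatorname{span}(w')$ if $w$ is given. In each generation, first reveal $O^\top v$ for all the displacements $v$ chosen by the auditor. Then reveal the replies, which have the form $O(M_j'O^\top v)$ or $O(M_j'w')$. At the end, $\dim Y\le2N+1$.

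When $O^\top v$ is revealed, its component in $Y^\perp$ has known length and uniform direction. We may sample that direction by projecting a fresh standard Gaussian vector $\zeta$ onto $Y^\perp$. Then $O^\top v\in Y+\operatorname{span}(\zeta)$.

Let $\zeta_1,\dots,\zeta_N$ be these independent Gaussians, padded with unused ones if necessary. View their components in $\mathbb R^n\otimes\mathbb R^D$ as $n\times D$ matrices, and let $V\subseteq\mathbb R^D$ be the span of all their rows. The space $\mathcal N=(\mathbb R^n\otimes V)\oplus Z$ contains every $\zeta_i$ and is invariant under every $M_j'$. By induction, after generation $t$,
$$Y\subseteq(\mathcal K_t\otimes e_1)+\mathcal N.$$
Here $\mathcal K_t$ is spanned by the vectors $Ww^0$ for words of lengths $1,\dots,t$, together with $w^0$ if $w$ is given.

Put $e=P_{V^\perp}e_1$. The vector $z\otimes e$ is orthogonal to the final $Y$, so
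$$r:=\operatorname{dist}(\tau',Y)\ge|\langle z,\tau^0\rangle|\,\|e\|.$$
The law of $V$ is rotation invariant and $\dim V\le Nn$. Hence $\mathbb E\|e\|\ge\mathbb E\|e\|^2\ge1-Nn/D$.

Given the history, the output is fixed. The trait $\tau$ is the known vector $OP_Y\tau'$ plus a uniformly oriented vector of length $r$ in $(OY)^\perp$. Symmetry and the triangle inequality give conditional expected error at least $r$. If $\|\tau\|=1$, the conditional mean of $\langle\hat u,\tau\rangle^2$ is at most $1-r^2+1/(d-2N-1)$. Taking expectations proves both bounds. ∎

**A one-parameter family of tasks.** Let $f_1,\dots,f_m\in\mathbb R^k$ be unit vectors with $\sum_jf_j=0$ and $\frac1m\sum_jf_jf_j^\top=I/k$. We use the regular polygon ($k=2$, $m\ge3$) and the regular simplex ($k=m-1$). Adjoin a unit vector $\xi\perp\mathbb R^k$. For $x\in[0,1]$, let $P_j(x)$ be the projection onto the line through
$$\sqrt x\,\xi+\sqrt{1-x}\,f_j .$$
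We call this the *block at $x$*. The mean projection $\bar P$ has eigenvalue $x$ on $\xi$ and $(1-x)/k$ on $\xi^\perp$. Moreover,
$$\langle\xi,P_{j_1}\cdots P_{j_\ell}\,\xi\rangle=x\prod_{i<\ell}\big(x+(1-x)\langle f_{j_i},f_{j_{i+1}}\rangle\big). \tag{9}$$
For every word of length $\ell\ge1$, this is a polynomial in $x$ of degree at most $\ell$. It equals $0$ at $x=0$ and $1$ at $x=1$.

### A.3 Proof of Theorem 2

**Step 1: admissible blocks.** Use the polygon, take $x\in[0,1/2]$, and set $M_j=aI+(1-a)P_j(x)$. Then
$$\bar M=aI+(1-a)\bar P\succeq aI,\qquad G=(1-a)^2(\bar P-\bar P^2).$$
Put $\alpha=a/(1-a)\le1/9$. An eigenvector of $\bar P$ with eigenvalue $t$ has inconsistency
$$\varrho(t)=\frac{t(1-t)}{(\alpha+t)^2}.$$
The set $\{\varrho\ge1/2\}$ is an interval, since it is defined by a concave quadratic inequality. It contains $[\alpha^2,1/2]$, because $\varrho(\alpha^2)=(1-\alpha)/(1+\alpha)\ge4/5$ and $\varrho(1/2)\ge81/121$. In particular, it contains the eigenvalue $(1-x)/2$ on $\xi^\perp$.

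For $0<\sigma\le\alpha$,
$$\frac d{d\sigma}\sqrt{\varrho(\sigma^2)}=\frac{\alpha-(1+2\alpha)\sigma^2}{\sqrt{1-\sigma^2}\,(\alpha+\sigma^2)^2}\ge\frac{1-2\alpha}{\alpha(1+\alpha)}\ge\frac{0.63}a .$$
So there are $0\le\sigma_0<\sigma_1\le\alpha$ with $\varrho(\sigma_0^2)=\rho_\star$, $\varrho(\sigma_1^2)=\rho^\star$ and $\sigma_1-\sigma_0\le1.6\,\Gamma$.

Put $I_0=[0,\sigma_0^2]$ and $I_1=[\sigma_1^2,1/2]$. Take any direct sum of blocks at points of $I_0\cup I_1$, and let $U$ be spanned by the vectors $\xi$ of the blocks in $I_0$. Both $\bar M$ and $G$ are diagonal in a basis adapted to $U\oplus C$. Assumptions 1 and 2 therefore hold with $\eta=0$.

**Step 2: polynomials cannot separate $I_0$ from $I_1$.** Let $p$ be a best uniform approximation of degree at most $T$ to $\mathbf 1_{I_0}$ on $I_0\cup I_1$. Let $E>0$ be its error. We claim that
$$E\ge\tfrac18e^{-80\Gamma T}. \tag{10}$$

We use the trigonometric Remez inequality (Borwein and Erdélyi, 1995, Theorem 5.1.2). It states that a real trigonometric polynomial of degree at most $n$, bounded by $1$ in modulus outside a subset of $[-\pi,\pi)$ of measure at most $s\le\pi/2$, is bounded by $e^{4ns}$ everywhere.

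We may assume $E<1/2$. Then $p$ takes the value $1/2$ between the two intervals, so $p(1-p)$ takes the value $1/4$. On $I_0\cup I_1$ we have $|p(1-p)|\le2E$.

Substituting $x=(1-\cos\theta)/4$ makes $p(1-p)$ a trigonometric polynomial of degree at most $2T$. When $x=\sigma^2$ we have $|\theta|=2\arcsin(\sqrt2\sigma)$, whose derivative is at most $3$ for $\sigma\le1/9$. The gap thus corresponds to a set of angles of measure at most $10\Gamma<\pi/2$. The Remez inequality gives $1/4\le2Ee^{80\Gamma T}$, which is (10).

**Step 3: the hard teacher.** By duality for best uniform approximation, there are $T+2$ points $x_i\in I_0\cup I_1$ and real weights $\mu_i$ such that
$$\sum_i|\mu_i|=1,\qquad \sum_{x_i\in I_0}\mu_i=E,\qquad \sum_i\mu_if(x_i)=0\quad\text{whenever }\deg f\le T.$$
Take the direct sum of the blocks at the $x_i$, which has dimension $n=3(T+2)$. Define the unit vectors
$$w^0=\bigoplus_i\sqrt{|\mu_i|}\,\xi,\qquad z=\bigoplus_i\operatorname{sign}(\mu_i)\sqrt{|\mu_i|}\,\xi .$$
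A word in the $M_j$ expands into words in the $P_j$ of no greater length. By (9), $\langle z,Ww^0\rangle=0$ for every word of length $0,\dots,T$. Also $\langle z,\tau^0\rangle=E$.

Since $d\ge2Nn^2$, we have $D\ge2Nn$. The lemma gives expected error at least $E/2$ on the random instance, and hence on some fixed instance. Now apply (10). ∎

### A.4 Proof of Theorem 3

In a converged instance, each $M_j$ fixes $U$ pointwise and preserves $C$, and $G=\bar M-\bar M^2$. The condition $\rho\ge\rho^\star$ on $C$ is therefore equivalent to
$$\bar M|_C\preceq x_*I,\qquad x_*=\frac1{1+\rho^\star}.$$

**Step 1: the extremal polynomial.** Let $\chi=\cos(\pi/2T)$ and
$$p(x)=\frac1{K_T}\mathrm{Ch}_T\Big(\frac{(1+\chi)x}{x_*}-\chi\Big).$$
Then $p(0)=0$, $p(1)=1$ and $|p|\le1/K_T$ on $[0,x_*]$. The points $\cos((i-1)\pi/T)$, $i=1,\dots,T$, lie in $(-\chi,1]$. They correspond to points $x_*=x_1>\dots>x_T>0$ at which $p(x_i)=(-1)^{i-1}/K_T$.

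**Step 2: the upper bound.** The vector $\hat\tau$ in Algorithm 1 is the projection of $\bar\Delta$ onto $\ker S$. Since $\operatorname{range}(S)$ is spanned by the differences of the updates, $\hat\tau$ is the shortest vector in their affine hull.

Every update lies in $\tau+C$, so $\hat\tau=\tau+e$ with $e\in C$. The affine hull contains $w_t=\bar M^tw$ for $1\le t\le T$. Because $p(0)=0$ and $p(1)=1$, it also contains
$$p(\bar M)w=\tau+p(\bar M)\kappa.$$
Minimality gives $\|e\|\le\|p(\bar M)\kappa\|\le\|\kappa\|/K_T$. The off-trait energy is $\|e\|^2/(\|\tau\|^2+\|e\|^2)$, and (2) follows.

**Step 3: the lower bound.** By Lagrange interpolation at $0,x_1,\dots,x_T$, every polynomial $f$ of degree at most $T$ with $f(0)=0$ satisfies
$$f(1)=\sum_i\mu_if(x_i),\qquad \mu_i=\frac1{x_i}\prod_{l\ne i}\frac{1-x_l}{x_i-x_l}.$$
The sign of $\mu_i$ is $(-1)^{i-1}$. Taking $f=p$ shows that $\sum_i|\mu_i|=K_T$.

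Form the direct sum of the simplex blocks at $x_1,\dots,x_T$, with $M_j=P_j$. Add one further coordinate $e_0$ on which every $M_j$ is the identity. Since $m\ge\rho^\star+2$, we have $(1-x_i)/(m-1)\le x_*$. This is therefore a converged instance with $U=\operatorname{span}(e_0)$. Set
$$w^0=e_0+b\bigoplus_i\sqrt{\frac{|\mu_i|}{K_T}}\,\xi,\qquad \tilde z=e_0-\frac1b\bigoplus_i\operatorname{sign}(\mu_i)\sqrt{K_T|\mu_i|}\,\xi .$$
The trait is $e_0$, and the capability has norm $b$.

For a word $W$ of length $1,\dots,T$, let $f_W$ be its polynomial in (9). Then
$$\langle\tilde z,Ww^0\rangle=1-\sum_i\mu_if_W(x_i)=1-f_W(1)=0.$$
Finally, $\|\tilde z\|^2=1+K_T^2/b^2$. The unit vector $z=\tilde z/\|\tilde z\|$ thus satisfies $\langle z,e_0\rangle^2=b^2/(b^2+K_T^2)$. The second bound of the lemma, with $d\to\infty$, completes the proof. ∎
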